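# The superincreasing threshold for facets of knapsacks with randomly perturbed geometric weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of a superincreasing knapsack in $n$ variables has $O(n)$ facets. We ask how far the superincreasing property can be relaxed. Fix a common upper bound $u\ge1$ and reals $\beta>1$, $\eta>0$. Let the weights be $\beta^i\xi_i$, with the $\xi_i$ independent and uniform on $[1,1+\eta]$, and let the capacity be the weight of a uniformly random point of $\{0,\dots,u\}^n$. For $\beta\ge u+1+u\eta$ the knapsack is superincreasing. We prove that for every $\beta<u+1$, however small $\eta$ is, its convex hull has $n^{\Theta(n)}$ facets with probability tending to one. In contrast, adding a fixed number of items with fixed upper bounds and arbitrary weights to any superincreasing knapsack leaves the number of facets polynomial in $n$.

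## 1. Introduction

For a vector $u$ of positive integers, let $\mathcal H_n(u):=\{x\in\mathbb Z^n: \mathbf 0\le x\le u\}$. Positive weights $a$ and a capacity $b\ge0$ determine the bounded integer knapsack
$$K:=\{x\in\mathcal H_n(u): a^\top x\le b\}.$$
We allow real data, which yield the same sets as integer data. Let $f(K)$ be the number of facets of $\operatorname{conv}K$. Apart from the nonnegativity facets, no facet contains the origin. The pyramids from the origin over these other facets are lattice polytopes with disjoint interiors, so comparing volumes gives
$$f(K)\le n+n!\prod_i u_i. \tag{1}$$

Complete descriptions of $\operatorname{conv}K$ are mostly known under assumptions on the weights, such as divisibility [12, 14]. The assumption studied here concerns their growth.

**Definition 1.** $K$ is *superincreasing* if $\sum_{j\le i}a_ju_j\le a_{i+1}$ for all $i<n$.

Laurent and Sassano [10] described these polytopes for binary variables, and Gupte [9] for general upper bounds. Write $x\preccurlyeq y$ if $x=y$, or if $x_i<y_i$ at the largest index where they differ.

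**Theorem 1** ([9, Proposition 1 and Theorem 2]). *Let $K$ be superincreasing and let $\theta$ be its $\preccurlyeq$-largest point. Then $K=\{x\in\mathcal H_n(u):x\preccurlyeq\theta\}$, and at most $3n$ linear inequalities describe $\operatorname{conv}K$.*

These lexicographic polytopes were studied further in [1] and used to generate cutting planes in [5]. Gupte notes that the superincreasing property is not necessary for a description of linear size, because unbounded divisible knapsacks also have one. Those examples depend on exact arithmetic relations among the weights. This leaves open whether fast growth is needed when such relations are absent.

With a common upper bound $u$, Definition 1 asks for growth at rate about $u+1$. We therefore consider the following model.

**Definition 2.** Fix an integer $u\ge1$ and reals $\beta>1$, $\eta>0$. The *perturbed geometric knapsack* has all upper bounds equal to $u$, and
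$$a_i=\beta^i\xi_i,\qquad b=a^\top\theta.$$
Here $\xi_1,\dots,\xi_n$ are uniform on $[1,1+\eta]$, $\theta$ is uniform on $\{0,\dots,u\}^n$, and all of these are independent.

Almost surely the $(u+1)^n$ values $a^\top x$ are distinct. Hence $K$ is a uniformly random choice among the nonempty knapsacks with weights $a$.

If $\beta\ge u+1+u\eta$, this knapsack is always superincreasing. Our main result, Theorem 2, is that for every fixed $\eta>0$ and $1<\beta<u+1$, it has $n^{\Theta(n)}$ facets with probability tending to one. The implied constants depend on $u,\beta,\eta$. By (1), this is the largest possible order of the exponent. Thus the number of facets passes from linear to superexponential within a window of growth rates whose width $u\eta$ can be made arbitrarily small.

Our second result, Theorem 3, concerns a different relaxation. If we add to a superincreasing knapsack some items that jointly take $W$ values, then for fixed $W$ the number of facets is $O(n^{2W})$, regardless of the weights.

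The earlier work closest to Theorem 2 is on convex hulls of independent random points. Bárány and Pór [2], building on Dyer, Füredi and McDiarmid [6], obtained $0/1$-polytopes with superexponentially many facets in this way. Their bound was improved in [8, 7], and other distributions are treated in [3]. Castillo and Ferroni [4] construct $0/1$-polytopes with $(n-O(\log n))!$ facets. From [6, 2] we borrow the idea of comparing a polytope with two nearby level sets of an entropy function.

Those arguments use the independence of a large sample, whereas all the points of $K$ are determined by $n+1$ numbers of very different sizes. Section 2 supplies a replacement for independence. Proposition 1 is related to Lueker's theorem [11] that random subset sums fill an interval. The $L^2$ estimates behind Proposition 2 are in the spirit of work on randomly perturbed Bernoulli convolutions [13]. Section 3 counts facets and proves Theorem 2, and Section 4 proves Theorem 3.

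Logarithms are natural, $\mathbf e$ is the vector of ones and $\mathbf e_i$ is a unit vector. When all bounds equal $u$ we write $\mathcal H_n:=\{0,\dots,u\}^n$. The Fourier transform of a function or measure on $\mathbb R$ is $\hat g(\lambda)=\int e^{\mathrm i\lambda t}g(dt)$. We use the fact that a face of a polytope has no more facets than the polytope itself.

## 2. Structure of the perturbed geometric knapsack

In Sections 2 and 3, up to Theorem 2, we fix $u$, $\eta$ and $1<\beta<u+1$, and take $n$ large. All constants may depend on $u,\beta,\eta$. We reverse the order of the items and rescale, so that $a_i=\beta^{-i}\xi_i$. Set
$$r=\lceil n^{0.55}\rceil,\quad D=n^{0.6},\quad L=\lceil n^{0.8}\rceil,\quad T=\lceil n^{0.85}\rceil,\quad \Delta=n^{0.95},\quad q=n^{-0.1}.$$
These values satisfy $n\log n\ll r^2$, $\ r\ll D\ll qL$, $\ L\ll T\ll\Delta$ and $qn\log n\ll\Delta\ll n$.

The first $T$ items form the *head* and the other $N:=n-T$ form the *tail*. We split vectors accordingly as $x=(x',x'')$. The rescaled tail weights are $w_i:=\beta^Ta_{T+i}$, so $w_i$ is uniform on $[\beta^{-i},(1+\eta)\beta^{-i}]$ with density $\beta^i/\eta$. The rescaled slack of a point is
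$$\operatorname{sl}(x):=\beta^T(b-a^\top x)=\beta^Ta'^\top(\theta'-x')+w^\top(\theta''-x'').$$
With $B:=u(1+\eta)/(\beta-1)+2$, every tail satisfies $0\le w^\top x''\le B-2$.

For $z\in(0,u)$, let $p_z$ be the distribution on $\{0,\dots,u\}$ with mean $z$ and with $p_z(x)$ proportional to $e^{\vartheta x}$ for some real $\vartheta$. Let $H(z)$ be its entropy. The function $x\mapsto-\log p_z(x)$ is affine, and its affine extension equals $H(z)$ at $x=z$. Also $H'(z)=-\vartheta$, so $H$ has its maximum at $u/2$, and
$$H''(z)=-1/\operatorname{Var}(p_z)\le-4/u^2. \tag{2}$$

Since $\beta<u+1$, we can fix an integer $m\ge3$ with $\beta^{m/(m-2)}<u+1$. Then fix $\rho\in(0,u/2)$ so that all atoms of $p_z$ are at most $\beta^{-m/(m-2)}$ for $z\in Z:=[u/2-\rho,u/2+\rho]$. Let $\bar H$ be the average of $H$ over $Z$, and put
$$h:=(1-2/m)N\bar H+2\Delta,\qquad \tau:=e^{-h},\qquad \omega:=\beta^{-10mL}.$$
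Then $h=\Theta(n)$ and $\tau\ge(u+1)^{-N}$.

Each residue $s$ modulo $m$ divides the tail indices into three classes:
$$R_s=\{i\equiv s\},\qquad G_s=\{i\equiv s+1\},\qquad M_s=\{1,\dots,N\}\setminus(R_s\cup G_s).$$

**Definition 3.** A vector $z\in\mathbb R^N$ is *admissible* if, for some $s$, we have $z_i\in Z$ on $M_s$, $z_i=0$ elsewhere, and $H(z):=\sum_{i\in M_s}H(z_i)\ge h+\Delta$.

For such $z$, let $p_z$ be the product of the $p_{z_i}$ on $M_s$ and of point masses at $0$ elsewhere. At least $(1-2/m)i-2$ of the first $i$ indices lie in $M_s$. Therefore
$$\text{any given values of }x_1,\dots,x_i\text{ have }p_z\text{-probability }O(\beta^{-i}). \tag{3}$$

### 2.1. The tail

We first show that tail sums do not cluster. The failure probability must be small enough for a union bound over $e^{O(n\log n)}$ events.

**Lemma 1.** *Fix an admissible $z$ and a set $X\subseteq\{x\in\mathcal H_N:0<p_z(x)\le\tau\}$. With probability at least $1-e^{-r^2}$ over the weights in $M_s$,*
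$$p_z\{x\in X: t-\tau\le w^\top x\le t\}\le\tau e^{O(r)}\qquad\text{for all }t\in\mathbb R.$$

*Proof.* For $(x^0,\dots,x^r)\in X^{r+1}$ put $d^j=x^j-x^0$. Let $Y$ be the sum of $p_z(x^0)\cdots p_z(x^r)$ over the tuples with $|w^\top d^j|\le\tau$ for all $j$.

Fix a tuple. For $j\ge1$, let $i_j$ be the least $i$ such that, after restriction to the first $i$ coordinates, $d^j$ is outside the span of $d^1,\dots,d^{j-1}$. Put $i_j=\infty$ if there is no such $i$. When $i_j$ is finite, subtracting a combination of earlier rows turns $d^j$ into a vector whose first nonzero entry is in position $i_j$. The finite $i_j$ are distinct, since otherwise one more subtraction would clear that position.

It follows that the square matrix with rows $d^j$ and columns $i_j$, over those $j$ with $i_j<\infty$, is nonsingular. It is integral, so its determinant is at least $1$ in absolute value. Condition on the weights outside these columns. The tuple then contributes to $Y$ with probability at most $\prod_j\psi(i_j)$, where
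$$\psi(i):=2\tau\beta^i/\eta,\qquad\psi(\infty):=1.$$

Now fix $x^0,\dots,x^{j-1}$. An affine subspace of dimension at most $r$ contains at most $(u+1)^r$ points of $\mathcal H_i$, because it projects injectively onto some set of at most $r$ coordinates. If $i_j=i$, the first $i-1$ coordinates of $x^j$ lie in such a subspace. If $i_j=\infty$, all of $x^j$ does. By (3) and the bound $p_z\le\tau$ on $X$,
$$\sum_{x^j\in X}p_z(x^j)\psi(i_j)\le(u+1)^r\Big(\tau+\sum_{i=1}^NO(\beta^{-i})\psi(i)\Big)\le\tau e^{O(r)}.$$

Summing over $x^r,\dots,x^0$ in turn gives $\mathbb EY\le\tau^re^{O(r^2)}$. By Markov's inequality, $Y\le\tau^re^{O(r^2)}$ with probability at least $1-e^{-r^2}$. The $(r+1)$st power of the mass in the statement is at most $Y$, and $\tau^{-1}\le e^{r^2}$. Taking roots finishes the proof. ∎

**Lemma 2.** *There is a constant $\gamma\in(0,1/2)$ such that, for each $s$, the following holds with probability $1-o(1)$. Whenever $\beta^{5mL}\le|\lambda|\le\tau^{-3}$, at least $2L$ indices $i\in R_s$ satisfy $|\sin(\lambda w_i/2)|\ge\gamma$.*

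This is a net argument, given in Appendix A. The two lemmas let us cover an interval by tails that have a prescribed objective value.

**Proposition 1.** *With probability $1-o(1)$ the following holds. For every admissible $z$ and every $c\in\mathbb R^N$, there is an interval $J\subseteq[0,B]$ of length at least $\omega$ such that each $t\in J$ has some $x\in\mathcal H_N$ with*
$$0\le t-w^\top x\le2\tau,\qquad c^\top x\ge c^\top z-5q\|c\|_1. \tag{4}$$

*Proof.* We may assume $\|c\|_1=1$. Round $c$ toward zero to multiples of $n^{-2}$. Round each $z_i$, $i\in M_s$, toward $u/2$ to a point of $u/2+n^{-1}\mathbb Z$. This preserves admissibility and changes $c^\top(x-z)$ by $O(1/n)$.

There are $e^{O(n\log n)}$ rounded pairs. It therefore suffices to fix one, with its residue $s$, and to show the following: the probability that the event of Lemma 2 holds for $s$, while the conclusion fails with error term $4q$, is at most $e^{-r^2+O(n)}$.

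Let $X$ consist of the $x$ with $0<p_z(x)\le\tau$ and $c^\top x\ge c^\top z-q$. Under $p_z$, the variable $c^\top(x-z)$ has mean zero and is at most $u$. Hence it is at least $-q$ with probability at least $q/(u+q)$. The variable $-\log p_z(x)$ has mean at least $h+\Delta$ and variance $O(n)$. Hence $p_z(x)>\tau$ has probability $O(n/\Delta^2)=o(q)$. It follows that $p_z(X)\ge1/n$. Define
$$g_0(t):=\tau^{-1}p_z\{x\in X:t-\tau\le w^\top x\le t\}.$$
Then $\int g_0=p_z(X)$ and $|\hat g_0(\lambda)|\le2/(|\lambda|\tau)$. Outside an event of probability $e^{-r^2}$, Lemma 1 gives $\|g_0\|_2^2\le e^{O(r)}$. We assume this bound and the event of Lemma 2.

Call an index *cheap* if $|c_i|\le1/L$. Fewer than $L$ indices are not cheap. Let $y$ have independent Bernoulli$(q)$ entries on the cheap indices of $R_s$ and zeros elsewhere. Since $e^t\le1+(e-1)t$ on $[0,1]$,
$$\mathbb P\Big(\sum_i|c_i|y_i>2q\Big)\le e^{-2qL}\,\mathbb E e^{L\sum_i|c_i|y_i}\le e^{-2qL+(e-1)qL}\le e^{-qL/4}.$$
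Let $\nu$ be the distribution of $w^\top y$ restricted, without normalization, to the event $\sum_i|c_i|y_i\le2q$. Put $g:=g_0*\nu$. This function is supported in $[0,B-1]$ and satisfies $\int g\ge1/(2n)$.

*Claim 1. If $|\sigma|\le\beta^{-(5m+1)L}$, then $\|g-g(\cdot+\sigma)\|_2^2\le e^{-2D}$.*

We have $|1-q+qe^{\mathrm it}|\le\exp(-q\sin^2(t/2))$. At least $L$ of the indices supplied by Lemma 2 are cheap. Hence $|\hat\nu(\lambda)|\le2e^{-\gamma^2qL}$ for $\beta^{5mL}\le|\lambda|\le\tau^{-3}$. By Plancherel's theorem,
$$\|g-g(\cdot+\sigma)\|_2^2=\frac1{2\pi}\int|1-e^{\mathrm i\lambda\sigma}|^2|\hat g_0|^2|\hat\nu|^2\,d\lambda\le\big(\beta^{-2L}+16e^{-2\gamma^2qL}\big)\|g_0\|_2^2+O(\tau).$$
The three terms come from frequencies below, inside and above the stated range. The claim follows from $r\ll D\ll qL$. ⋄

The class $G_s$ has $4L$ members in $(6mL,10mL]$. They contain $\lfloor2L/r\rfloor$ disjoint runs of $2r$ consecutive members, so some run contains $r$ cheap indices. Fix such a run, with first index $j$, and put $\ell:=2(1+\eta)\beta^{-j}$. Then $\ell\le\beta^{-(5m+1)L}$. Each weight in the run is at most $\ell/2$ and has density at most $e^{O(r)}/\ell$.

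*Claim 2. For some interval $I=[i\ell,(i+1)\ell]$, $i\in\mathbb Z$, the zero set of $g$ in $I$ has measure at most $e^{-D}\ell$.*

Suppose not. Restrict $t'$ below to the zeros of $g$ in the interval containing $t$. Claim 1 then gives
$$2\ell e^{-2D}\ge\iint_{|t-t'|\le\ell}(g(t)-g(t'))^2\,dt\,dt'\ge e^{-D}\ell\,\|g\|_2^2\ge\frac{e^{-D}\ell}{4n^2B},$$
which is false for large $n$. ⋄

Take the leftmost such $I$; it lies in $[0,B]$. Both $g$ and $I$ depend only on the weights in $M_s\cup R_s$, and we condition on these.

Let $t\in\tau\mathbb Z$ lie in the right half of $I$. For each of the $r$ cheap indices $i$ of the run, $t-w_i\in I$, and $g(t-w_i)=0$ has probability at most $e^{-D+O(r)}\le e^{-r}$. These $r$ events are independent, and there are $e^{O(n)}$ choices of $t$. So, outside an event of probability $e^{-r^2+O(n)}$, every such $t$ has a cheap $i\in G_s$ with $g(t-w_i)>0$.

In that case there are $x\in X$ and a permitted $y$ with $0\le t-w^\top(x+y+\mathbf e_i)\le\tau$. The three vectors have disjoint supports, so their sum lies in $\mathcal H_N$. Its objective value is at least $c^\top z-q-2q-1/L\ge c^\top z-4q$.

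Finally, let $J$ be the right half of $I$ with an initial piece of length $\tau$ removed. Its length is $\ell/2-\tau\ge\omega$. Rounding $t\in J$ down to $\tau\mathbb Z$ gives (4). ∎

### 2.2. The head

We have no control over the location of $J$. The head must therefore be able to move the residual capacity into any short interval. It must also do so with an average that does not depend on the interval, apart from a bounded number of coordinates.

**Definition 4.** The head is *$k$-balanced* if, for every interval $J\subseteq[-B,B]$ of length at least $\omega$, the convex hull of
$$\{x'\in\mathcal H_T:\beta^Ta'^\top(\theta'-x')\in J\}$$
contains a point whose coordinates $k+1,\dots,T$ all equal $u/2$.

This event depends only on $(\xi_i,\theta_i)_{i\le T}$. For a function $g$ on $\mathcal H_T$ and an interval $I$, define
$$F_{g,I}(t):=\frac1{|I|(u+1)^T}\sum_{x'\in\mathcal H_T:\ t-a'^\top x'\in I}g(x').$$
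Let $I_0:=[0,\beta^{-T}]$. Let $\mathcal I$ be the family of intervals $\beta^{-T}[j\omega/2,(j+1)\omega/2]$, $j\in\mathbb Z$, contained in $\beta^{-T}[-B,B+1]$. Thus $|\mathcal I|=O(1/\omega)$. The following estimates are proved in Appendix A.

**Lemma 3.** *There is a constant $\zeta\in(0,1)$ with the following properties. Let $g(x')=\prod_{i\le T}g_i(x_i)$ with all $|g_i|\le1$.*

1. *If $g_l$ has mean zero on $\{0,\dots,u\}$, then $\mathbb E\|F_{g,I_0}\|_1=O(\sqrt l\,\zeta^{l/2})$.*
2. *For $I\in\mathcal I$, we have $\mathbb E\|F_{g,I}-F_{g,I_0}\|_1=O(\omega^{-1}\sqrt T\,\zeta^{T/2})$.*

**Proposition 2.** *There is a constant $k_0$ such that, for all large $n$, the head is $k_0$-balanced with probability at least $1/2$.*

*Proof.* Put $\chi_i:=2x_i/u-1$. Under the uniform distribution, $\chi_i$ has mean zero and second moment $v=(u+2)/(3u)\in(1/3,1]$. Let $\mathcal G$ be the list of functions
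$$\chi_i\quad\text{and}\quad\chi_i\chi_j-v\delta_{ij},\qquad k_0<i,j\le T.$$
Each has the form required in Lemma 3, with a mean-zero factor at its largest index $l$. At most $2l$ of them have largest index $l$. Define
$$\mathcal E(t):=\sum_{g\in\mathcal G}|F_{g,I_0}(t)|+\sum_{I\in\mathcal I}\ \sum_{g\in\mathcal G\cup\{1\}}|F_{g,I}(t)-F_{g,I_0}(t)|.$$
Lemma 3 gives
$$\mathbb E\|\mathcal E\|_1=O\Big(\sum_{l>k_0}l^{3/2}\zeta^{l/2}\Big)+O\big(\omega^{-2}T^{5/2}\zeta^{T/2}\big).$$
The second term tends to zero because $\log(1/\omega)=O(L)=o(T)$. Choose $k_0$ so that $\mathbb E\|\mathcal E\|_1\le1/10$ for large $n$.

Let $U$ be an independent uniform point of $I_0$, and put $t:=a'^\top\theta'+U$. Given the weights, $t$ has density $F_{1,I_0}$. Therefore
$$\mathbb P\big(F_{1,I_0}(t)\le5\mathcal E(t)\big)\le5\,\mathbb E\|\mathcal E\|_1\le1/2.$$
It remains to show that the head is balanced when $F_{1,I_0}(t)>5\mathcal E(t)$.

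Given $J$, choose $I\in\mathcal I$ inside $\beta^{-T}J+U$. Then $F_{1,I}(t)>\frac45F_{1,I_0}(t)>0$. So the set of $x'$ with $t-a'^\top x'\in I$ is nonempty, and it is contained in the set of Definition 4. The uniform distribution $\mu$ on it satisfies
$$\sum_{g\in\mathcal G}|\mathbb E_\mu g|\le\frac{\mathcal E(t)}{F_{1,I}(t)}<\frac14.$$

Write $\chi=(\chi_i)_{k_0<i\le T}$ and $\mathbb E_\mu\chi\chi^\top=v\,\mathrm{Id}+A$. We have shown that $\|\mathbb E_\mu\chi\|_1+\sum_{i,j}|A_{ij}|<v$. Hence $(v\,\mathrm{Id}+A)y=-\mathbb E_\mu\chi$ has a solution with
$$\|y\|_1\le\frac{\|\mathbb E_\mu\chi\|_1}{v-\sum_{i,j}|A_{ij}|}<1.$$
The multipliers $1+y^\top\chi$ are positive and satisfy $\mathbb E_\mu[(1+y^\top\chi)\chi]=\mathbf 0$. After normalization they give the required convex combination. ∎

## 3. Facets and the threshold

We count the inequalities needed to describe the polytope
$$Q:=\{x'':\ x\in\operatorname{conv}K,\ \operatorname{sl}(x)\le2\tau,\ x_i=u/2\ \text{ for }k_0<i\le T\}\subseteq\mathbb R^N.$$
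At most $f(K)+2n$ inequalities describe $\operatorname{conv}K$. To obtain $Q$ we add one inequality, fix some variables, and eliminate only $k_0$ others. Each Fourier–Motzkin step at most squares the number of inequalities. Hence
$$Q\text{ is described by at most }(f(K)+2n+1)^{2^{k_0}}\text{ inequalities.} \tag{5}$$

Fix $\rho_0\in(0,\rho)$ so that the minimum of $H$ on $[u/2-\rho_0,u/2+\rho_0]$ exceeds $\bar H$. Define
$$z^\circ:=(1-2/m)\tfrac u2\,\mathbf e,\qquad\kappa:=20q/\rho_0,\qquad\varphi(z):=(1-\kappa)z+\kappa z^\circ.$$

**Proposition 3.** *Suppose that the head is $k_0$-balanced and the conclusion of Proposition 1 holds. Then $\varphi(z)\in Q$ for every admissible $z$.*

*Proof.* Fix $c\in\mathbb R^N$ and take $J$ from Proposition 1. Apply Definition 4 to $J-w^\top\theta''\subseteq[-B,B]$. Each head $x'$ in the resulting convex combination has residual capacity $\beta^Ta'^\top(\theta'-x')+w^\top\theta''\in J$. It can therefore be completed to a point of $K$ by a tail satisfying (4). The same convex combination of these tails belongs to $Q$. Thus
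$$\max_{x\in Q}c^\top x\ge c^\top z-5q\|c\|_1\qquad\text{for all admissible }z. \tag{6}$$

For each residue $s$, the vector with entries $u/2+\rho_0\operatorname{sign}(c_i)$ on $M_s$ and zero elsewhere is admissible for large $n$. Each index lies in $M_s$ for exactly $m-2$ residues. Averaging (6) over these $m$ vectors gives
$$\max_{x\in Q}c^\top x\ge c^\top z^\circ+\big((1-2/m)\rho_0-5q\big)\|c\|_1\ge c^\top z^\circ+\tfrac14\rho_0\|c\|_1. \tag{7}$$
Combining (6) and (7) with multipliers $1-\kappa$ and $\kappa$ yields $\max_{x\in Q}c^\top x\ge c^\top\varphi(z)$. Since $c$ is arbitrary, $\varphi(z)\in Q$. ∎

We next show that most points of slightly smaller entropy are excluded. Put $M:=M_0$. We identify the cube $Z^M$ with a subset of $\mathbb R^N$ by setting the other coordinates to zero. Let
$$Z^*:=\{z\in Z^M:\ h-3\Delta\le H(z)\le h-\Delta,\ \ \varphi(z)\notin Q\}.$$

**Proposition 4.** *With probability $1-o(1)$, the set $Z^*$ has at least half the volume of $Z^M$.*

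*Proof.* Let $z$ be uniform on $Z^M$ and independent of the knapsack. By Markov's inequality, it suffices to prove $\mathbb P(z\notin Z^*)=o(1)$. The variable $H(z)$ has mean $h-2\Delta+O(1)$ and variance $O(n)$, so the entropy condition holds with probability $1-o(1)$. Fix a $z$ satisfying it.

Consider the affine function
$$\Psi(x''):=-\sum_{i\in M}\log p_{z_i}(x''_i)+(\log n)\sum_{i\notin M}x''_i.$$
It lies between $0$ and $O(n\log n)$ on $[0,u]^N$. Hence
$$\Psi(\varphi(z))\le H(z)+O(\kappa n\log n)\le h-\Delta+o(\Delta). \tag{8}$$
Moreover $\sum_{x''\in\mathcal H_N}e^{-\Psi(x'')}\le(1-1/n)^{-N}\le4$. So at most $4(u+1)^Te^{h-\Delta/2}$ points $x\in\mathcal H_n$ satisfy $\Psi(x'')\le h-\Delta/2$.

Fix one such $x$. The probability that $\theta''$ first differs from $x''$ at index $i$ is at most $(u+1)^{1-i}$. In that case, given $\theta$ and all weights other than $w_i$, the slack of $x$ has density at most $\beta^i/\eta$. Since $\beta<u+1$,
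$$\mathbb P\big(0\le\operatorname{sl}(x)\le2n\tau\big)\le(u+1)^{-N}+\sum_{i=1}^N(u+1)^{1-i}\,\frac{2n\tau\beta^i}{\eta}=O(n\tau).$$
The union bound over these $x$ is $O\big(n(u+1)^Te^{-\Delta/2}\big)=o(1)$. Thus, with probability $1-o(1)$, every point of $K$ with slack at most $2n\tau$ has $\Psi>h-\Delta/2$.

A convex combination of points of $K$ whose slack is at most $2\tau$ puts total weight at most $1/n$ on points of slack greater than $2n\tau$. Therefore $\Psi\ge(1-1/n)(h-\Delta/2)=h-\Delta/2-O(1)$ on $Q$. Together with (8), this shows $\varphi(z)\notin Q$. ∎

**Proposition 5.** *There is a constant $c_1>0$ such that the probability that the head is $k_0$-balanced and $f(K)<n^{c_1n}$ is $o(1)$.*

*Proof.* Assume that the head is balanced and that the conclusions of Propositions 1 and 4 hold. Take any linear description of $Q$. Assign to each $z\in Z^*$ the first inequality that $\varphi(z)$ violates.

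If $z^1$ and $z^2$ receive the same inequality, then $\varphi((z^1+z^2)/2)$ violates it too. By Proposition 3, the midpoint of $z^1$ and $z^2$ is not admissible. Using (2), we obtain
$$h+\Delta>H\Big(\frac{z^1+z^2}2\Big)\ge h-3\Delta+\frac{\|z^1-z^2\|_2^2}{2u^2}.$$
So the points assigned to one inequality lie in a ball of radius $\sqrt{8u^2\Delta}$. In dimension $|M|\ge n/4$, this ball has volume at most $(O(\Delta/n))^{|M|/2}$. The volume of $Z^*$ is at least $(2\rho)^{|M|}/2$. Hence the number of inequalities is at least
$$e^{-O(n)}(n/\Delta)^{|M|/2}\ge n^{n/200}$$
for large $n$. By (5), we can take $c_1=2^{-k_0}/300$. ∎

We now state and prove the main result.

**Theorem 2.** *Fix an integer $u\ge1$ and reals $\beta>1$, $\eta>0$. Let $K$ be the perturbed geometric knapsack of Definition 2.*

1. *If $\beta\ge u+1+u\eta$, then $f(K)\le3n$ for every outcome.*
2. *If $\beta<u+1$, there is $c=c(u,\beta,\eta)>0$ such that, with probability tending to one as $n\to\infty$,*
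$$n^{cn}\le f(K)\le n+n!\,u^n.$$

*Proof.* In the indexing of Definition 2,
$$\sum_{j\le i}ua_j<\frac{u(1+\eta)}{\beta-1}\,a_{i+1}. \tag{9}$$
In the first case the factor on the right is at most $1$, and Theorem 1 applies. The upper bound in the second case is (1).

For the lower bound, return to the reversed indexing and fix a positive integer $s$. For $j=0,\dots,s-1$, let $K_j$ be obtained from $K$ by fixing $x_i=\theta_i$ for $i\le jT$. After rescaling, $K_j$ is a perturbed geometric knapsack on $n_j=n-jT$ items. Its head has at most $T$ items. The heads of the $K_j$ therefore involve disjoint sets of the variables $(\xi_i,\theta_i)$. By Proposition 2, at least one of them is balanced with probability at least $1-2^{-s}$.

If $u=1$, then $\operatorname{conv}K_j$ is a face of $\operatorname{conv}K$, and Proposition 5 applies directly. For general $u$ the fixed values may be interior to $[0,u]$, so we work with a section instead. Let
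$$P_j:=\{x\in\operatorname{conv}K:x_i=\theta_i\text{ for }i\le jT\}.$$
Define $\widetilde Q_j$ as $Q$ is defined for $K_j$, with the parameters of $K_j$, but with $P_j$ in place of $\operatorname{conv}K_j$. We check the three ingredients of Proposition 5.

- At most $f(K)+2n$ inequalities describe $P_j$ in its free coordinates. So the bound (5), in terms of $f(K)$, holds for $\widetilde Q_j$.
- Since $P_j\supseteq\operatorname{conv}K_j$, Proposition 3 holds for $\widetilde Q_j$.
- Proposition 4 also holds for $\widetilde Q_j$. In its proof we let $x$ range over all of $\mathcal H_n$, with $b-a^\top x$ rescaled as for $K_j$. The probability estimate for a fixed $x$ uses only the tail and is unchanged. The union bound grows by the factor $(u+1)^{jT}=e^{o(\Delta)}$, so it is still $o(1)$. Every point of $P_j$ is a convex combination of points of $K$, so the last step is also unchanged.

The counting in Proposition 5 now applies to $\widetilde Q_j$. Outside an event of probability $o(1)$, a balanced head for some $j<s$ implies $(f(K)+2n+1)^{2^{k_0}}\ge n_j^{n_j/200}$. As $n_j=(1-o(1))n$, this gives $f(K)\ge n^{c_1n}$. Therefore
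$$\limsup_{n\to\infty}\mathbb P\big(f(K)<n^{c_1n}\big)\le2^{-s}.$$
Since $s$ is arbitrary and $c_1$ does not depend on it, the theorem follows. ∎

*Remark 1.* Given $\varepsilon>0$, choose $\beta<u+1$ and $\eta>0$ so that the factor in (9) is at most $1+\varepsilon$. Every outcome then satisfies Definition 1 up to the factor $1+\varepsilon$. Yet almost every outcome has $n^{\Theta(n)}$ facets.

## 4. Superincreasing knapsacks with additional items

We return to deterministic data, arbitrary upper bounds, and the ordering of Definition 1. Consider
$$K=\{(x,y)\in\mathcal H_n(u)\times\mathcal H_k(\bar u):\ a^\top x+\bar a^\top y\le b\},$$
where $(a,u)$ is superincreasing and $\bar a$ is any positive vector. Put $W:=\prod_{j\le k}(\bar u_j+1)$.

**Theorem 3.** *We have $f(K)\le n+k+(n+2)^{2W}$. For fixed $W$ and rational data, a linear description of $\operatorname{conv}K$ can be computed in polynomial time.*

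*Proof.* Delete the items heavier than $b$, so that $\operatorname{conv}K$ is full-dimensional. For each $y$ with $\bar a^\top y\le b$, Theorem 1 gives $\theta^y$ such that $(x,y)\in K$ exactly when $x\in\mathcal H_n(u)$ and $x\preccurlyeq\theta^y$. Put $x^{y,0}:=\theta^y$ and, when $\theta^y_p\ge1$,
$$x^{y,p}:=(u_1,\dots,u_{p-1},\theta^y_p-1,\theta^y_{p+1},\dots,\theta^y_n).$$
These points are feasible together with $y$. If $x\preccurlyeq\theta^y$ and $p$ is the largest index where they differ, then $x\le x^{y,p}$.

Let $F$ be a facet other than a nonnegativity facet. It is defined by $c^\top x+g^\top y\le\delta$ with $c,g\ge\mathbf 0$. Call $y$ *tight* if it occurs in a point of $F\cap K$. For tight $y$, let $p(y)$ be the least $p$ with $(x^{y,p},y)\in F$, and write $x^y:=x^{y,p(y)}$.

For each $i$, let $Y_i$ be the set of tight $y$ with $p(y)<i$ and $\theta_i^y\ge1$. If $Y_i=\emptyset$, let $\lambda_i$ be the zero linear form. Otherwise choose $y(i)\in Y_i$ with $(\theta^y_1,\dots,\theta^y_{i-1})$ smallest under $\preccurlyeq$, breaking ties by a fixed rule, and put
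$$\lambda_i(c):=\sum_{j<i}c_j\big(u_j-x_j^{y(i)}\big).$$
Comparing $x^{y(i)}$ with $x^{y(i),i}$ shows $c_i\ge\lambda_i(c)\ge0$. Let $\Phi:=\{i:c_i>\lambda_i(c)\}$. Then $(c,g,\delta)$ solves the system
$$\tilde c_i=\lambda_i(\tilde c)\quad(i\notin\Phi),\qquad\tilde c^\top x^y+\tilde g^\top y=\tilde\delta\quad(y\text{ tight}). \tag{10}$$

*Claim 3. Every solution of (10) satisfies $\tilde c^\top x+\tilde g^\top y=\tilde\delta$ on $F$.*

First, $c_i=0$ implies $\tilde c_i=0$. Indeed, $c_i=0$ gives $i\notin\Phi$ and $\lambda_i(c)=0$. So $\lambda_i$ involves only indices $j<i$ with $c_j=0$, and induction on $i$ applies.

Now let $(x,y)\in F\cap K$. We prove $\tilde c^\top x=\tilde c^\top x^y$ by induction on the largest index $i$ at which $x$ and $\theta^y$ differ. If $x=\theta^y$, then $x=x^y$. Otherwise $x\le x^{y,i}$, so $(x^{y,i},y)\in F$ and the two vectors differ only where $c$ vanishes. Hence $\tilde c^\top x=\tilde c^\top x^{y,i}$, and we are done if $i=p(y)$.

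If $i>p(y)$, then $y\in Y_i$. Let $\hat x$ agree with $x^{y(i)}$ below index $i$ and with $\theta^y$ from index $i$ on. The choice of $y(i)$ gives $\hat x\preccurlyeq\theta^y$. Moreover,
$$c^\top\hat x-c^\top x^{y,i}=c_i-\lambda_i(c)\ge0.$$
Therefore $(\hat x,y)\in F$ and $i\notin\Phi$. The same identity for $\tilde c$, together with (10), gives $\tilde c^\top x^{y,i}=\tilde c^\top\hat x$. The induction hypothesis applies to $\hat x$ and completes the step. ⋄

Since $F$ is a facet, the solution space of (10) is a line. The system has $n+k+1$ unknowns and at most $n-|\Phi|+W$ equations, so $|\Phi|\le W$. It is determined by the tight vectors, their indices $p(y)$, and $\Phi$. There are at most $(n+2)^W$ choices for the first two together, and at most $(n+1)^W$ for $\Phi$. This proves the bound.

To compute a description, solve each candidate system. Keep those whose solution space is spanned by a vector with $\tilde c,\tilde g\ge\mathbf 0$ that gives an inequality valid at all points $(x^{y,p},y)$. Then add the nonnegativity constraints and fix the deleted variables to zero. ∎

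## 5. Discussion

For perturbed geometric weights, no growth rate below $u+1$ can replace the superincreasing property: the number of facets is then typically $n^{\Theta(n)}$. A fixed number of exceptional items with fixed bounds has a much smaller effect, and leaves a description of polynomial size.

Theorem 2 says nothing about the window $u+1\le\beta<u+1+u\eta$ or about the unperturbed weights $\beta^i$. Its constant $c$ depends on the parameters through the $k_0$ variables eliminated in (5), and we do not know whether an absolute constant is possible. The theorem also concerns only descriptions in the original variables. We leave open whether the size of extended formulations has the same threshold.

## Appendix A. Proofs deferred from Section 2

*Proof of Lemma 2.* By symmetry take $\lambda>0$. Consider a band $\beta^j\le\lambda<\beta^{j+1}$ with $5mL\le j\le3h/\log\beta$. Let $n_j$ be the number of indices of $R_s$ that are at most $\min\{j,N\}$. Then $n_j\ge5L$. Since $j=O(N)$, we also have $n_j\ge c_0j$ for a constant $c_0>0$.

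For each of these indices and fixed $\lambda$ in the band, $\lambda w_i/2$ is uniform on an interval of length at least $\eta/2$. Hence $\mathbb P(|\sin(\lambda w_i/2)|\le2\gamma)\le C\gamma$, where $C$ depends only on $\eta$. The probability that this happens for at least half of the $n_j$ indices is at most $(4C\gamma)^{n_j/2}$. For a sufficiently small constant $\gamma$, this is at most $(2\beta)^{-j}$.

Take a net of the band with spacing $\gamma/(1+\eta)$. It has $O(\beta^j)$ points, and moving to the nearest net point changes each sine by at most $\gamma$. The total failure probability over all net points and bands is $\sum_{j\ge5mL}O(2^{-j})=o(1)$. Outside this event, at least $n_j/2\ge2L$ indices satisfy the required bound. ∎

*Proof of Lemma 3.* Let $\kappa_I$ be the uniform density on $I$, and put $\hat g_i(t):=(u+1)^{-1}\sum_{x=0}^ug_i(x)e^{\mathrm itx}$. Then
$$\hat F_{g,I}(\lambda)=\hat\kappa_I(\lambda)\,\Pi(\lambda),\qquad\Pi(\lambda):=\prod_{i\le T}\hat g_i(\lambda a_i).$$
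Each factor of $\Pi$ has modulus at most $1$. Expanding the square and integrating the off-diagonal terms over $\xi_i$ gives
$$\mathbb E|\hat g_i(t\xi_i)|^2\le\frac1{u+1}+\frac2{\eta|t|}.$$
Fix $\alpha\in(\beta,u+1)$. The right side is at most $1/\alpha$ once $|t|$ exceeds a constant.

Let band $j\ge1$ be $\{\beta^j\le|\lambda|<\beta^{j+1}\}$, and let band $0$ be $\{|\lambda|<\beta\}$. Band $j$ has length $O(\beta^j)$. By independence, on band $j$ we have
$$\mathbb E|\Pi(\lambda)|^2=O\big(\alpha^{-\min\{j,T\}}\big).$$
Put $\zeta:=\max\{\beta/\alpha,\beta^{-2}\}<1$.

If $g_l$ has mean zero, then $|\hat g_l(\lambda a_l)|\le u|\lambda|a_l$. On bands $j<l$ this improves the last bound by a factor $O(\beta^{-2(l-j)})$. On bands $j>T$ we use $|\hat\kappa_{I_0}(\lambda)|\le2\beta^T/|\lambda|$. Plancherel's theorem gives
$$\mathbb E\|F_{g,I_0}\|_2^2=O\Big(\sum_{j<l}(\beta/\alpha)^j\beta^{-2(l-j)}+\sum_{l\le j\le T}(\beta/\alpha)^j+\alpha^{-T}\sum_{j>T}\beta^{2T-j}\Big)=O(l\zeta^l).$$

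For $I\in\mathcal I$, the difference $|\hat\kappa_I(\lambda)-\hat\kappa_{I_0}(\lambda)|$ is both $O(|\lambda|\beta^{-T})$ and $O(\beta^T/(\omega|\lambda|))$. Using the first bound for $j\le T$ and the second for $j>T$ gives
$$\mathbb E\|F_{g,I}-F_{g,I_0}\|_2^2=O\Big(\sum_{j\le T}(\beta/\alpha)^j\beta^{-2(T-j)}+\omega^{-2}\alpha^{-T}\sum_{j>T}\beta^{2T-j}\Big)=O(\omega^{-2}T\zeta^T).$$

All these functions are supported in an interval of length $O(1)$. Both $L^1$ estimates now follow from the Cauchy–Schwarz inequality. ∎
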